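# Sharp Tuning Thresholds for Penalized Nonparametric Likelihood in the Ultra-high Dimensional Cox Model with Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the interval-censored Cox model with $\log p=O(n^\delta)$, folded concave penalization of the nonparametric likelihood is known to have the oracle property when the thresholding parameter dominates both $n^{(\delta-1)/2}$ and $n^{-1/3}$. We construct examples showing that $n^{-1/3}$ cannot be replaced by any sequence of smaller order. We then determine what additional smoothness gains. We assume a fixed identifiable true model, bounded covariates, a positive baseline hazard, and separated inspection times that have a Lipschitz density and cover the study period. Let the baseline hazard be $\gamma$-Hölder, and let the conditional means of the covariates be $\nu$-Hölder in the inspection times, with $\gamma+\nu\le1/2$. Then the smallest thresholding parameter that works in all such models is $(\log p/n)^{1/2}+n^{-(1+\gamma+\nu)/3}$, up to logarithmic factors. When $\log p\asymp n^\delta$ and no Hölder condition is imposed, the generalized information criterion can prefer an overfitted local solution to the true model if $\delta<1/3$, contrary to a recent conjecture. If $\delta\ge1/3$, it asymptotically rejects all overfitted vectors of bounded $\ell_1$ norm.

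*Key words and phrases:* Cox model, generalized information criterion, interval censoring, lower bound, oracle property, profile score.

## 1. Introduction

In many longitudinal studies, the onset of a disease is only known to fall between two examinations, and the candidate risk factors far outnumber the subjects. Penalized likelihood is the usual tool for selecting among them. It keeps an irrelevant covariate out of the model only if the thresholding parameter exceeds the score of that covariate. The largest score among the irrelevant covariates therefore governs how the method can be tuned.

With $p$ covariates and $n$ subjects, this score is of order $(\log p/n)^{1/2}$ in generalized linear models and in the right-censored Cox model. Bounds of this kind underlie the oracle property of folded concave penalties (Fan and Lv, 2011; Bradic, Fan and Jiang, 2011) and the error bounds for the lasso (Huang et al., 2013). They also underlie the consistency of the generalized information criterion (GIC) of Fan and Tang (2013).

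Under interval censoring, the cumulative baseline hazard has to be estimated, and its nonparametric maximum likelihood estimator (NPMLE) converges at the rate $n^{-1/3}$. In smooth models of fixed dimension, this does not affect the regression coefficients (Huang, 1996; Zeng, Mao and Lin, 2016) or their selection (Li, Pak and Todem, 2020). Pak et al. (2024) proved the oracle property for $\log p=O(n^\delta)$, with a thresholding parameter $\theta_n\gg n^{\max\{-1/3,(\delta-1)/2\}}$. They attribute the term $n^{-1/3}$ to the best bound they could obtain for the profile score. They also conjecture that the GIC remains consistent, and they leave the behavior of the lasso open. We know of no later work that decides whether the extra term is necessary.

We show that it is necessary, and we find the smoothness that removes it. Our results concern mixed case interval censoring with a fixed true model, under the conditions of Section 3.

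First, whenever $\liminf n^{1/3}\theta_n=0$, there is a single distribution that meets the model assumptions of Pak et al. and for which their conclusion fails. Second, we obtain upper and lower bounds for the profile score that match up to logarithms over a two-parameter scale of Hölder classes. The cube-root term gives way to $n^{-(1+\gamma+\nu)/3}$, which reaches $n^{-1/2}$ at $\gamma+\nu=1/2$. Third, the GIC can overfit when $\delta<1/3$, and this boundary is exact. In the same examples, no tuning gives the lasso the $\ell_1$ error rate that it has under right censoring.

The closest earlier result is that of Dai et al. (2020), which sharpens Durot (2002) and Banerjee, Durot and Sen (2019). It gives the order $n^{-(1+\gamma)/3}$, up to logarithms, for the pointwise bias of isotonic least squares without covariates. The signal in its lower bound changes with $n$. Our upper bound borrows their scheme of Gaussian coupling, local linearization and symmetry. It also uses the idea of Groeneboom (1996) that the interaction between different inspection times is a smooth functional.

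It has been known since Rice (1986) that an optimally smoothed nuisance estimator can bias a regression coefficient; see also Bickel and Ritov (2003) and McGrath and Mukherjee (2022). Our lower bound uses random signs at many scales, as in Ritov and Bickel (1990), and a change of measure in the spirit of Derumigny and Schmidt-Hieber (2023). None of these works treats the profile score of an NPMLE over many covariates.

Section 2 describes the procedures and the examples, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material below.

We write $\mathbf 1$ for an indicator, $a\wedge b=\min(a,b)$, and $a_n\gg b_n$ for $b_n=o(a_n)$. The symbol $\|\cdot\|_q$ denotes the $\ell_q$ norm of a vector or the $L_q$ norm of a function. The positive constants $c$ and $C$ may change from line to line.

## 2. Methodology

### 2.1 Set-up

The failure time $T$ follows the Cox model
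$$\Pr(T>t\mid Z)=\exp\{-\Lambda_0(t)e^{\beta_0^\top Z}\},\qquad Z\in\mathbb R^p .$$
The support of $\beta_0$ is $\mathcal M_*=\{1,\dots,s\}$ with $s\ge1$, and $X=(Z_1,\dots,Z_s)^\top$. A subject is inspected at times $V=(V_1,\dots,V_K)$, where $(K,V)$ is independent of $T$ given $Z$.

Put $V_0=0$, $V_{K+1}=\infty$ and $\Delta_k=\mathbf 1(V_k<T\le V_{k+1})$. We observe $n$ independent copies of $(Z,K,V,\Delta)$. The copies of $(X,K,V,\Delta)$ are called the oracle data.

### 2.2 Likelihood

For a nondecreasing $\Lambda$ with values in $[0,\infty]$, let $q_k=\Lambda(V_k)e^{\beta^\top Z}$, with $q_0=0$ and $q_{K+1}=\infty$. Let $S_k=e^{-q_k}$ and $\pi_k=S_k-S_{k+1}$. With $\mathbb P_n$ the empirical measure, the log likelihood and the log profile likelihood are
$$l_n(\beta,\Lambda)=n\,\mathbb P_n\sum_{k=0}^K\Delta_k\log\pi_k,\qquad l_{pn}(\beta)=\frac1n\max_\Lambda l_n(\beta,\Lambda).$$
The maximum is attained by compactness. We take the maximizer $\hat\Lambda_\beta$ to be a right-continuous step function that starts from zero and jumps only at inspection times.

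The profile score $\dot l_{pn}$ is the gradient of $l_{pn}$. Its $j$th component is $\dot l_{pn,j}$, and $\dot l_{pn2}$ collects the components with $j>s$. The oracle estimator $\hat\beta^o$ maximizes $l_{pn}$ over the vectors supported on $\mathcal M_*$.

### 2.3 Variable selection

Following Pak et al. (2024), we consider local maximizers of
$$\mathcal C(\beta)=l_{pn}(\beta)-\sum_{j=1}^pp_{\theta_n}(|\beta_j|).$$
A folded concave penalty is Lipschitz with constant $C\theta_n$. For SCAD and MCP with a fixed shape parameter, we use three further facts: $p_\theta'(0+)=\theta$, $0\le p_\theta\le C\theta^2$, and $p_\theta$ is constant on $[C\theta,\infty)$. The lasso has $p_\theta(t)=\theta t$. Solutions are compared by
$$\mathrm{GIC}(\beta)=-2n\,l_{pn}(\beta)+\log(\log n)\log(p)\,\|\beta\|_0 .$$

### 2.4 A family of examples

We give the baseline hazard ripples that are slightly too fine for the NPMLE to follow. An irrelevant covariate that is correlated with the ripples, through the inspection times, then appears to explain the residuals.

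Fix the law of $(X,K,V)$, the nonzero coefficients and a strictly increasing sequence $p=p_n$. Suppose that the inspection times lie in $[\zeta,\tau]$ and are at least $\eta$ apart. Choose an interval $[t_0,t_0+\ell]\subset(\zeta,\tau)$ with $\ell<\eta$. Choose also a nonzero $C^\infty$ function $\psi$ with compact support in $(0,1)$ and $0\le\psi\le1$. For signs $\omega_{ml}=\pm1$, define
$$g_m(t)=\sum_{l=0}^{2^m-1}\omega_{ml}\,\psi\Big(\frac{2^m(t-t_0)}{\ell}-l\Big),\qquad G_m=\sum_{k=1}^Kg_m(V_k).$$
At most one term of $G_m$ is nonzero, so $|G_m|\le1$. The cumulative baseline hazard is
$$\Lambda_\omega(t)=t+\sum_m\alpha_m2^{-m}g_m(t),\qquad \alpha_m\ge0,\quad\sum_m\alpha_m\le\frac{\ell}{2\|\psi'\|_\infty}.$$
It is continuously differentiable, with derivative in $[1/2,3/2]$.

Let $\nu\in[0,1/2]$. Given $(T,X,K,V)$, draw independent variables $W_m=\pm1$ with means $2^{-\nu m-1}G_m$. For a large constant $A\ge1$, let $m(n)$ be the least $m$ with $2^m\ge An^{1/3}$.

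For all large $m$, place $W_m$ at position $j_m=p_{n_m}$ of the covariate sequence, where $n_m=\min\{n:m(n)\ge m\}$. Fill all other positions $j>s$ with independent symmetric signs. The first $p_n$ covariates then include $W_{m(n)}$ and $O(\log n)$ of the other $W_m$.

This defines one distribution, which does not change with $n$. The law of $T$ given $(Z,K,V)$ depends only on $X$. Hence the Cox model holds, the censoring is noninformative, and every $Z_j$ with $j>s$ is irrelevant. Each irrelevant covariate has conditional variance at least $3/4$ given all other variables, so collinearity plays no part.

## 3. Theoretical properties

In the following conditions, $c_0$, $C_0$ and $\eta$ are positive constants and $0<\zeta<\tau<\infty$.

**Condition 1.** The nonzero coefficients and the law of $(T,X,K,V)$ do not depend on $n$, and $|Z_j|\le1$ for all $j$. The dimension $p_n$ is strictly increasing for large $n$, and $\log p=O(n^\delta)$ with $\delta\in(0,1)$. On $[\zeta,\tau]$, the hazard $\lambda_0=\Lambda_0'$ is continuous, and both $\Lambda_0$ and $\lambda_0$ take values in $[c_0,1/c_0]$.

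**Condition 2.** $K\ge1$, and $V$ lies in $\mathcal V_K=\{v\in[\zeta,\tau]^K:v_{k+1}-v_k\ge\eta\text{ for all }k\}$. Given $(X,K)$, it has a density that is bounded and Lipschitz on $\mathcal V_K$, uniformly in $(X,K)$. The expected number of inspections in any interval $I\subset[\zeta,\tau]$ is at least $c_0|I|$.

**Condition 3.** $E\sum_{k=1}^K\{u^\top X-f(V_k)\}^2\ge c_0\|u\|_2^2$ for all $u\in\mathbb R^s$ and all measurable $f$.

**Condition 4.** There are $\gamma,\nu\ge0$ with $\gamma+\nu\le1/2$ such that $|\lambda_0(t)-\lambda_0(t')|\le C_0|t-t'|^\gamma$ on $[\zeta,\tau]$ and, for all $j$ and $n$,
$$|E(Z_j\mid X,K,V=v)-E(Z_j\mid X,K,V=v')|\le C_0\|v-v'\|_2^\nu .$$

Conditions 1 and 2 ask for a positive hazard and for joint regularity of the inspection times, which Pak et al. do not assume. Condition 3 makes the true model identifiable. Condition 4 is empty when $\gamma=\nu=0$. A model whose Hölder exponents sum to more than $1/2$ satisfies it with $\gamma+\nu=1/2$.

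The examples can be chosen to satisfy the model assumptions of Pak et al., their Conditions 2–5, as well. Take $[\zeta,\tau]=[1,4]$, $\eta=1$ and $K=2$. Let $V$ be uniform on $\mathcal V_2$, and let $X$ consist of independent symmetric signs that are independent of $V$. The density of $V$ given $Z$ is then proportional to the finite product $\prod_m(1+2^{-\nu m-1}W_mG_m)$. This is infinitely differentiable in $V$ and in $W_m\in[-1,1]$, as their Condition 4 requires. Its derivatives grow with $p$, which that condition permits. Their other assumptions are immediate. Current status data, with $K=1$, work equally well.

### 3.1 Properties of the profile score

Put $\sigma_n=n^{-(1+\gamma+\nu)/3}(\log n)^{-2}$.

**Theorem 1.** *Let the law of $(X,K,V)$, the nonzero coefficients and $p_n$ be arbitrary subject to Conditions 1–3.*

*(a) Let $\theta_n>0$ and $\liminf n^{1/3}\theta_n=0$. There is an example of Section 2.4 in which, along a subsequence,*
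$$\frac{\|\dot l_{pn2}(\beta_0)\|_\infty}{\theta_n+n^{-1/2}\log n}\longrightarrow\infty\quad\text{in probability}.$$

*(b) Let $\gamma,\nu\ge0$ and $\gamma+\nu\le1/2$. There is an example satisfying Conditions 1–4 in which, with probability tending to one along the whole sequence,*
$$\|\dot l_{pn2}(\beta_0)\|_\infty\ge c\{(\log p/n)^{1/2}+\sigma_n\}.$$

**Theorem 2.** *Under Conditions 1–4, $\|\hat\beta^o-\beta_0\|_1=O_P\{(\log n/n)^{1/2}\}$ and*
$$\|\dot l_{pn}(\beta_0)\|_\infty+\|\dot l_{pn}(\hat\beta^o)\|_\infty=O_P\big\{(\log p/n)^{1/2}+n^{-(1+\gamma+\nu)/3}(\log n)^{5/2}\big\}.$$

The two kinds of smoothness enter only through their sum. For instance, a $1/2$-Hölder baseline hazard removes the cube-root term however the irrelevant covariates depend on the inspection times.

### 3.2 Properties of the penalized likelihood methods

**Theorem 3.** *(a) In the example of Theorem 1(a), let the penalty be Lipschitz with constant $C\theta_n$ in each coordinate. Along the same subsequence,*
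$$\inf_{\hat\beta}\frac{\|\hat\beta-\beta_0\|_1}{\theta_n+n^{-1/2}}\longrightarrow\infty\quad\text{in probability},$$
*where the infimum is over all local maximizers of $\mathcal C$.*

*(b) Let $\log p\asymp n^\delta$, and use SCAD or MCP with $\theta_n=n^{-x}$, $x>0$. Put*
$$x^*=\min\Big\{\frac{1-\delta}2,\ \frac{1+\gamma+\nu}3\Big\}.$$
*If $x<x^*$, then under Conditions 1–4 the probability that $\hat\beta^o$ is a local maximizer of $\mathcal C$ tends to one. If $x>x^*$, this probability tends to zero in the example of Theorem 1(b).*

*(c) In the example of Theorem 1(b) with $\gamma+\nu<1/2$, with probability tending to one, every lasso solution for every $\theta\ge0$ satisfies $\|\hat\beta-\beta_0\|_1\ge c\sigma_n$.*

Part (a) rules out a local maximizer with support $\mathcal M_*$ and error $O_P(n^{-1/2}+\theta_n)$. Thus $n^{-1/3}$ in Theorem 1 of Pak et al. cannot be replaced by any sequence of smaller order, however slight the change.

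Part (a) also covers the adaptive lasso. An initial estimator that is zero-consistent with rate $r_n$, in their sense, remains so if its absolute values are floored at $1/r_n$. The penalty is then Lipschitz with constant $\theta_nr_n$. Hence $n^{-1/3}$ cannot be lowered in their requirement $\theta_nr_n\gg n^{-1/3}$ either.

### 3.3 Properties of the generalized information criterion

**Theorem 4.** *Let $\log p\asymp n^\delta$.*

*(a) Suppose that $\delta<(1-2\gamma-2\nu)/3$, and use SCAD or MCP with $(\log p/n)^{1/2}\ll\theta_n\ll\sigma_n$. In the example of Theorem 1(b), with probability tending to one, $\mathcal C$ has a local maximizer whose support strictly contains $\mathcal M_*$ and whose GIC is smaller than that of every vector with support $\mathcal M_*$.*

*(b) Suppose that $\delta\ge1/3$ and that Conditions 1–3 hold, and fix $B<\infty$. With probability tending to one, $\mathrm{GIC}(\beta)>\mathrm{GIC}(\hat\beta^o)$ for all $\beta$ with $\|\beta\|_0>s$ and $\|\beta\|_1\le B$.*

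For $\gamma=\nu=0$ the two parts meet at $\delta=1/3$. The criterion fails in the lower dimensions, because one irrelevant covariate can raise the log likelihood by almost $n^{1/3}$. The GIC penalty covers this gain only when $p$ is very large.

## 4. Discussion

The cube-root term reflects a real bias of the profile score. It needs both a rough baseline hazard and a rough association between covariates and inspection times. If the covariates are independent of the inspection times, Condition 4 holds with $\nu=1/2$. Theorem 2 then gives the usual order of the score, up to logarithms.

Our lower bounds concern the penalized NPMLE and are not minimax bounds over all procedures. An undersmoothed estimator of the baseline may avoid the bias, but we have not proved this.

Like the existing oracle results, Theorem 4(a) concerns a local maximizer rather than the output of a particular algorithm. It applies when the candidate values of $\theta$ are allowed to approach zero. The numerical grid of Pak et al. stops at a fixed fraction of $\theta_{\max}$ and so does not reach this range asymptotically.

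Two questions remain open. One is the exact power of the logarithm in Theorems 1(b) and 2. The other is the behavior of the GIC under Condition 4 when $(1-2\gamma-2\nu)/3\le\delta<1/3$.

## Supplementary Material: Proofs of the Theoretical Results

Put
$$h=n^{-1/3},\qquad b=h\log n,\qquad r=(\log n/n)^{1/2},\qquad r_p=(\log p/n)^{1/2}.$$
Condition 1 gives $r\le Cr_p$. The operator $P$ integrates over a new subject, with estimators held fixed. A superscript $0$ denotes evaluation at $(\beta_0,\Lambda_0)$. By Conditions 1 and 2, $K\le C$ and $\pi_k^0\ge c$.

A statement holds *with high probability* (w.h.p.) if, for each fixed $N$ and suitable constants, it fails with probability $O(n^{-N})$. Fix $B\ge\|\beta_0\|_1+1$, define $M$ by $Me^{-B}=1+e^B/c_0$, and let $\bar\Lambda_\beta=\hat\Lambda_\beta\wedge M$.

The score for $\beta$ is $aZ$, where
$$a=\sum_{k=0}^K\Delta_ka_k,\qquad a_k=-q_k+\chi(q_{k+1}-q_k),\qquad\chi(x)=\frac{x}{e^x-1},$$
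with $\chi(0)=1$ and $\chi(\infty)=0$. The number $1-a_k$ is the mean of the standard exponential law conditioned on $(q_k,q_{k+1}]$. In particular, $\sum_k\pi_ka_k=0$. When $\Lambda\le M$ and $\|\beta\|_1\le B$, $a_k$ is a function of $q_1,\dots,q_K$ that is bounded together with its first two derivatives.

We use the following standard tools.

- Monotone functions with values in $[0,1]$ have $L_2(Q)$ bracketing entropy at most $C/u$ at scale $u$, for every probability measure $Q$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). We combine this with the maximal inequalities in their Section 2.14 and Lemma 3.4.2.
- If $|f|\le C$ and $Pf^2\le v$ over a class, then with probability at least $1-e^{-x}$, the supremum of $|(\mathbb P_n-P)f|$ is at most twice its mean plus $C(vx/n)^{1/2}+Cx/n$ (Bousquet, 2002).

### S1. Preliminary lemmas

The constants in this subsection depend on $\Lambda_0$ only through $c_0$. They do not depend on the law of the irrelevant covariates.

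**Lemma 1.** *The function $l_{pn}$ is concave and differentiable, with $\dot l_{pn}(\beta)=\mathbb P_n\,a(\beta,\hat\Lambda_\beta)Z$. Moreover,*
$$l_{pn}(\beta+u)\ge l_{pn}(\beta)+u^\top\dot l_{pn}(\beta)-\|u\|_1^2\qquad(\|u\|_1\le1),\tag{S1}$$
$$\|\dot l_{pn}(\beta)-\dot l_{pn}(\beta')\|_\infty\le2\|\beta-\beta'\|_1,\tag{S2}$$
$$\mathbb P_n|a(\beta,\hat\Lambda_\beta)-a(\beta,\bar\Lambda_\beta)|\le2\,\mathbb P_n\mathbf 1\{\hat\Lambda_\beta(V_K)>M\}.\tag{S3}$$

*Proof.* For the interval of a subject with $\Delta_k=1$, put $q=q_k$ and $z=q_{k+1}-q_k$, evaluated at $\hat\Lambda_\beta$. The subject contributes $-q+\log(1-e^{-z})$, so $q<\infty$ and $z>0$. Let $\bar q$ and $\bar z$ be the values at $\bar\Lambda_\beta$.

The likelihood along $\bar\Lambda_\beta+y(\hat\Lambda_\beta-\bar\Lambda_\beta)$, $y>0$, is maximal at $y=1$. Hence
$$\mathbb P_n(q-\bar q)=\mathbb P_n\frac{z-\bar z}{e^z-1}\mathbf 1(z<\infty).$$
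The summand on the right lies in $[0,1]$ and vanishes unless $\hat\Lambda_\beta(V_K)>M$. The same is true of $|\chi(z)-\chi(\bar z)|$, and (S3) follows. The same identity with $M$ replaced by zero gives $\mathbb P_na(\beta,\hat\Lambda_\beta)=0$.

Let $y=u^\top Z$. The ratio $\pi_k(\beta+u,\Lambda)/\pi_k(\beta,\Lambda)$ is the mean of $x\mapsto\exp\{y-(e^y-1)x\}$ under the conditioned exponential law. By Jensen's inequality, for $|y|\le1$ its logarithm is at least
$$y-(e^y-1)(1-a_k)\ge ya_k-y^2(1-a_k).$$
Since $1-a\ge0$ and $\mathbb P_n(1-a)=1$, we obtain (S1) with $\mathbb P_naZ$ in place of the gradient.

The extreme value density is log-concave, so $l_n$ is jointly concave in $(\beta,\log\Lambda)$ (Burridge, 1981). Thus $l_{pn}$ is concave. A concave function that is touched from below by a smooth function is differentiable at the point of contact, which identifies the gradient.

Finally, let $\|u\|_1=\|v\|_1\le1$. Concavity and two applications of (S1) give
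$$(u+v)^\top\dot l_{pn}(\beta)\ge l_{pn}(\beta+u+v)-l_{pn}(\beta)\ge u^\top\dot l_{pn}(\beta)+v^\top\dot l_{pn}(\beta+u)-2\|u\|_1^2 .$$
Taking $v$ along a coordinate axis proves (S2) for nearby points. Subdividing the segment proves it in general. ∎

Define $\rho^2(\beta,\Lambda)=P\sum_{k=1}^K(S_k-S_k^0)^2$. For $\|\beta\|_1\le B$,
$$\rho^2(\beta,\Lambda)\ge c\inf_fP\sum_k\{(\beta-\beta_0)^\top Z-f(V_k)\}^2.\tag{S4}$$
To see this, note that $|S_k-S_k^0|\ge c\{1\wedge|\log(q_k/q_k^0)|\}$, and take $f$ to be $\log(\Lambda_0/\Lambda)$ truncated at $\pm2B$.

**Lemma 2.** *Let $\mathcal M\supset\mathcal M_*$, $k\ge s$ and $x=n^{1/3}+k\log(n|\mathcal M|)$. With probability at least $1-Ce^{-cx}$,*
$$l_n(\beta,\Lambda)-l_n(\beta_0,\Lambda_0)\le Cx-cn\rho^2(\beta,\Lambda)$$
*for all $\Lambda$ and all $\beta$ supported on $\mathcal M$ with $\|\beta\|_0\le k$ and $\|\beta\|_1\le B$.*

*Proof.* The likelihood ratio $R$ of one subject lies in $[0,C]$, so $\log R\le f:=R-1-c(R-1)^2$. We have $PR=1$ and $P(R-1)^2\asymp\rho^2$. Hence $Pf\le-c_1\rho^2$ and $Pf^2\le C\rho^2$.

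With $\Phi=\exp(-e^{-B}\Lambda)$, we can write $S_i=\Phi(V_i)^{\exp(B+\beta^\top Z)}$. The exponent is at least one, so $S_i$ is Lipschitz in $\Phi(V_i)$ and in $\beta$. The functions $f$ therefore have bracketing entropy at most $C/u+k\log(C|\mathcal M|/u)$.

Let $ny^2\ge C'x$. The bracketing integral up to $Cy$ is at most $Cy^{1/2}+Cy\{k\log(n|\mathcal M|)\}^{1/2}$. For large $C'$, this is an arbitrarily small multiple of $n^{1/2}y^2$. The maximal inequality and Bousquet's inequality then give
$$\sup_{\rho\le y}|(\mathbb P_n-P)f|\le c_1y^2/8$$
outside an event of probability $e^{-cny^2}$. Summing over dyadic values of $y$ completes the proof. ∎

**Lemma 3.** *(a) Let $\mathcal M\supset\mathcal M_*$ and $|\mathcal M|\le C\log n$. W.h.p., every $\beta$ supported on $\mathcal M$ with $\|\beta\|_1\le B$ and $l_{pn}(\beta)\ge l_{pn}(\beta_0)$ has the following properties: $\rho(\beta,\hat\Lambda_\beta)\le Ch$, the left side of (S3) is at most $Ch^2$, and*
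$$\max_{j\le p}|\dot l_{pn,j}(\beta)-P\{a(\beta,\bar\Lambda_\beta)Z_j\}|\le Cr_p.\tag{S5}$$
*For a single nonrandom index $j$, $r_p$ may be replaced by $r$.*

*(b) W.h.p., $\hat\beta^o$ exists, and $\|\beta-\beta_0\|_2+\|\bar\Lambda_\beta-\Lambda_0\|_2\le Ch$ for $\beta\in\{\beta_0,\hat\beta^o\}$.*

*Proof.* The bound on $\rho$ follows from Lemma 2. If $\hat\Lambda_\beta(t)>M$, then $|S_k-S_k^0|\ge c$ whenever $V_k\ge t$. Condition 2 then forces $\tau-t\le Ch^2$. W.h.p., at most $Cnh^2$ subjects are inspected that close to $\tau$, which bounds (S3).

For each $j$, the functions $a(\beta,\Lambda)Z_j$ with $\Lambda\le M$ are bounded and have bracketing entropy at most $C/u+|\mathcal M|\log(C/u)$. The expected supremum of $|\mathbb P_n-P|$ over them is at most $Cr$. Bousquet's inequality and a union bound give (S5).

By (S4) and Condition 3, any maximizer of the oracle profile likelihood over $\|\beta\|_1\le B$ is within $Ch$ of $\beta_0$. By concavity, these are exactly the unconstrained maximizers. Finally, $|\bar\Lambda_\beta(V_k)e^{\beta^\top Z}-q_k^0|\le C|S_k-S_k^0|$, and Condition 2 gives the bound for $\bar\Lambda_\beta$. ∎

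### S2. Proof of Theorem 1

Let the signs $\omega_{ml}$ be independent and symmetric. Write $m=m(n)$, $\epsilon=\alpha_m2^{-m}$ and $\bar\Lambda=\bar\Lambda_{\beta_0}$. We claim that, if $A$ is large enough,
$$E_\omega\Pr\nolimits_\omega\{\dot l_{pn,j_m}(\beta_0)<c\,2^{-\nu m}\epsilon\}\le Cn^{-2}\quad\text{whenever }2^{-\nu m}\epsilon\ge n^{-1/2}\log n.\tag{S6}$$

*Step 1: decomposition.* Condition on the signs at all levels other than $m$, and put $\Lambda_-=\Lambda_\omega-\epsilon g_m$. Superscripts $\omega$ and $-$ denote evaluation at $\Lambda_\omega$ and $\Lambda_-$, and $\bar a_k=a_k(\beta_0,\bar\Lambda)$. The estimator $\bar\Lambda$ is a function of the oracle data alone.

Since $\epsilon\le Ch$, Lemma 3 shows that the event $\Omega=\{\|\bar\Lambda-\Lambda_-\|_2\le C_1h\}$ holds w.h.p. The constant $C_1$ does not depend on $A$ or $\omega$. By the definition of $W_m$,
$$2^{\nu m+1}P\{a(\beta_0,\bar\Lambda)W_m\}=P(G_mH)+P\Big\{G_m\sum_k(\pi_k^\omega-\pi_k^-)\bar a_k\Big\},\tag{S7}$$
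where $H=\sum_k\pi_k^-\bar a_k=\sum_k\pi_k^-(\bar a_k-a_k^-)$. On $\Omega$ we have $PH^2\le Ch^2$.

*Step 2: the second term is positive.* Suppose that $V_k\in[t_0,t_0+\ell]$. Only $S_k$ differs under the two baselines, so the expression in braces equals
$$g_m(V_k)(S_k^--S_k^\omega)(\bar a_{k-1}-\bar a_k).$$
The product of the first two factors lies between $c\epsilon g_m^2(V_k)$ and $C\epsilon g_m^2(V_k)$. The interpretation of $1-a_k$ as a conditional mean gives
$$a_{k-1}^--a_k^-\ge1-\chi(q_{k+1}^--q_k^-)\ge c.$$
Also $PG_m^2\ge c$ by Condition 2. On $\Omega$, the second term of (S7) is therefore at least $c\epsilon-C\epsilon h\ge2c_1\epsilon$ for large $n$, where $c_1>0$ does not depend on $A$.

*Step 3: the first term cannot cancel it.* Write $P(G_mH)=\sum_l\omega_{ml}z_l$. For fixed oracle data, the numbers $z_l$ do not involve the signs at level $m$. The events that a subject is inspected in the $l$th cell are disjoint, and each has probability at most $C2^{-m}$. By the Cauchy–Schwarz inequality, on $\Omega$,
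$$\sum_lz_l^2\le C2^{-m}PH^2\le\frac{C_2}{An}.$$

Let $\mathcal E_\omega=\Omega\cap\{\sum_l\omega_{ml}z_l\le-c_1\epsilon\}$. Let $Q$ be the law of the oracle data under $\Lambda_-$, which does not involve the signs at level $m$. Hoeffding's inequality, applied for each fixed data set, gives
$$E_\omega Q(\mathcal E_\omega)\le\exp\{-c_1^2An\epsilon^2/(2C_2)\}.$$
Since $|\pi_k^\omega-\pi_k^-|\le C\epsilon$ and $\pi_k^-\ge c$, the likelihood ratio of the oracle data has second moment at most $\exp(C_3n\epsilon^2)$ under $Q$. Hence
$$\{E_\omega\Pr\nolimits_\omega(\mathcal E_\omega)\}^2\le\exp(C_3n\epsilon^2)\,E_\omega Q(\mathcal E_\omega)\le\exp(-2n\epsilon^2)$$
once $A$ is large. Here $n\epsilon^2\ge(\log n)^2$.

On $\Omega\setminus\mathcal E_\omega$, the right side of (S7) is at least $c_1\epsilon$. The single-index form of (S5) has error $Cr=o(2^{-\nu m}\epsilon)$. This proves (S6).

The bounds in (S6) are summable. Thus, for almost every $\omega$, the probabilities in (S6) tend to zero along the admissible values of $n$. Fix such an $\omega$.

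*Step 4: part (a).* Take $\nu=0$. Choose $n_i$ with distinct $m(n_i)$ such that $n_i^{1/3}(\theta_{n_i}+n_i^{-1/2}\log n_i)\le4^{-i}$. Put $\alpha_{m(n_i)}=c2^{-i}$, and let all other $\alpha_m$ vanish. At $n=n_i$ we have $\epsilon\asymp2^{-i}n_i^{-1/3}$, and (S6) gives the result.

*Step 5: part (b).* Take $\alpha_m=cm^{-2}2^{-\gamma m}$. Then
$$|\Lambda_\omega'(t)-\Lambda_\omega'(t')|\le C\sum_m\alpha_m(1\wedge2^m|t-t'|)\le C|t-t'|^\gamma .$$
The functions $2^{-\nu m}G_m$ are uniformly $\nu$-Hölder by the same estimate, so Condition 4 holds. If $\gamma+\nu<1/2$, then (S6) gives
$$\dot l_{pn,j_{m(n)}}(\beta_0)\ge c\sigma_n\quad\text{with probability tending to one}.\tag{S8}$$
If $\gamma+\nu=1/2$, then $\sigma_n=o(r_p)$.

It remains to obtain the lower bound $cr_p$. The residuals $a(\beta_0,\bar\Lambda)$ are bounded. They are at least $\chi(Me^B)>0$ for subjects with $\Delta_0=1$, who form a positive fraction of the sample w.h.p. At least $p/2$ covariates are independent symmetric signs.

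Given the oracle data, the averages $\mathbb P_na(\beta_0,\bar\Lambda)Z_j$ for these covariates are independent. Since $1\ll\log p\ll n$, Kolmogorov's lower exponential bound shows that each exceeds $cr_p$ with probability at least $p^{-1/2}$, for small $c$. Their maximum thus exceeds $cr_p$ with probability tending to one. Removing the truncation changes it by at most $Ch^2$. ∎

### S3. Proof of Theorem 2

The derivative of one subject's log likelihood with respect to $\Lambda(V_k)$ is
$$\xi_k=e^{\beta^\top Z}S_k\Big(\frac{\Delta_{k-1}}{\pi_{k-1}}-\frac{\Delta_k}{\pi_k}\Big).$$
Write $\xi[f]=\sum_k\xi_kf(V_k)$. Define functions $w$ and $\varphi_j$ and a symmetric kernel $\kappa$ by
$$\int wf=P\sum_k(\xi_k^0)^2f(V_k),\qquad\int\varphi_jf=P\{a^0Z_j\,\xi^0[f]\},$$
$$\iint f(t)\kappa(t,t')g(t')\,\mathrm dt\,\mathrm dt'=P\sum_{k\ne l}\xi_k^0\xi_l^0f(V_k)g(V_l).$$
Let $\kappa f=\int\kappa(\cdot,t')f(t')\,\mathrm dt'$ and $\mathcal Af=wf+\kappa f$. Put $\varphi=(\varphi_1,\dots,\varphi_s)^\top$ and $\mathcal J=P\{(a^0)^2XX^\top\}$. The norm $\|f\|_{BV}$ is the supremum norm plus the total variation.

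Differentiating the identity $\sum_k\pi_ka_k=0$ and applying Taylor's formula gives the following. For $\beta=\beta_0+(u^\top,0)^\top$ with $\|\beta\|_1\le B$, and $\Lambda=\Lambda_0+d\le M$,
$$P\{a(\beta,\Lambda)Z_j\}=-P\{(a^0)^2Z_jX^\top\}u-\int\varphi_jd+O(\|u\|_2^2+\|d\|_2^2),\tag{S9}$$
uniformly in $j$.

**Lemma 4.** *The function $w$ is Lipschitz, $w\ge c$, and $\sup_t\|\kappa(t,\cdot)\|_{BV}\le C$. The $\varphi_j$ are uniformly bounded and uniformly $\nu$-Hölder, and they are Lipschitz for $j\le s$. The operator $\mathcal A$ is invertible on $L_2$, with $\|\mathcal A^{-1}f\|_{BV}\le C\|f\|_{BV}$. The matrix $\mathcal I=\mathcal J-\int\varphi(\mathcal A^{-1}\varphi)^\top$ is positive definite.*

*Proof.* Condition on $(X,K,V)$. Then $w(t)$ is an average of sums of integrals of bounded Lipschitz functions over the sections $\{v\in\mathcal V_K:v_k=t\}$. Such a section is a product of two simplices whose vertices are affine in $t$. Its volume is proportional to
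$$\{t-\zeta-(k-1)\eta\}_+^{k-1}\{\tau-(K-k)\eta-t\}_+^{K-k},$$
which is Lipschitz on $[\zeta,\tau]$. Rescaling to a fixed domain shows that $w$ is Lipschitz. Its lower bound follows from Condition 2. The same argument, with Condition 4, applies to $\varphi_j$.

Only adjacent inspections contribute to $\kappa$. The argument therefore shows that $\kappa$ is bounded and Lipschitz on each of the two triangles where $|t-t'|\ge\eta$, and zero elsewhere.

Put $y_k=S_k^0e^{\beta_0^\top Z}\{f(V_k)+\Lambda_0(V_k)u^\top X\}$ and $y_0=y_{K+1}=0$. The variance of the score $a^0u^\top X+\xi^0[f]$ is
$$u^\top\mathcal Ju+2u^\top\!\int\varphi f+\int f\mathcal Af=P\sum_{k=0}^K\frac{(y_{k+1}-y_k)^2}{\pi_k^0}\ge cP\sum_ky_k^2 .$$
This is at least $c\|u\|_2^2$ by Condition 3, and hence also at least $c\|f\|_2^2$ by Condition 2. So $\mathcal A$ has a bounded inverse on $L_2$, and the Schur complement $\mathcal I$ is positive definite. If $g=\mathcal A^{-1}f$, then $g=(f-\kappa g)/w$ and $\|\kappa g\|_{BV}\le C\|g\|_1\le C\|f\|_2$. ∎

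Let $\beta$ be $\beta_0$ or $\hat\beta^o$, and write $\beta-\beta_0=(u^\top,0)^\top$. Put $\hat\Lambda=\hat\Lambda_\beta$, $d=\bar\Lambda_\beta-\Lambda_0$ and $\mathcal T=[\zeta+b,\tau-b]$. We work on the event of Lemma 3(b).

Monotonicity and $\|d\|_2\le Ch$ give $|d|\le Ch^{1/2}$ on $[\zeta+h,\tau-h]$, because half of a deviation of size $x$ persists over a length $h\wedge cx$. Hence $\hat\Lambda$ increases by at least $c$ over every interval of length $\eta$.

Call an interval *regular* if $c_0/2\le\hat\Lambda\le M$ on it. If $V_k$ lies in a regular interval, the fitted $\pi_{k-1}$ and $\pi_k$ are at least $c$. We may therefore floor the denominators of $\xi_k$ at a small constant. This makes $\xi_k$ bounded and Lipschitz in $\beta$ and in the values of $\Phi=\exp(-e^{-B}\Lambda)$.

Let $\hat\xi$ be $\xi$ evaluated at $(\beta,\hat\Lambda)$. Define
$$D(I)=\mathbb P_n\hat\xi[\mathbf 1_I],\qquad\hat N(I)=(\mathbb P_n-P)\hat\xi[\mathbf 1_I],\qquad N(I)=\mathbb P_n\xi^0[\mathbf 1_I].$$
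The conditional mean of $\hat\xi_k$ given $(Z,K,V)$ differs from its linearization by at most $C\|u\|_2^2+C\sum_{|l-k|\le1}d(V_l)^2$. This follows from Taylor's formula when these deviations are small, and from boundedness otherwise. Pairs of inspection times have bounded densities. Hence, for regular $I$,
$$D(I)=\hat N(I)-\int_I(wd+\kappa d+u^\top\varphi+R),\qquad|R|\le C(d^2+h^2),\tag{S10}$$
where the function $R$ does not depend on $I$.

We need one bound for the empirical terms. Consider functions of the form $\xi[\mathbf 1_I]$ or $(\xi-\xi^0)[\mathbf 1_I]$, multiplied by the indicator of a fixed event $E$ with $P(E)\le v$. Their $L_2(Q)$ entropy at scale $xQ(E)^{1/2}$ is at most $C/x$ for every $Q$. For a subclass bounded by $Cy$ with $y\le1$, Dudley's integral and Bousquet's inequality give, w.h.p.,
$$\sup|(\mathbb P_n-P)f|\le C(vy)^{1/2}r+Cr^2.\tag{S11}$$
Apply this with $v=y=1$, and with $v=Cb$ and $y=1$ on $O(1/b)$ overlapping windows. We obtain
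$$|\hat N(I)|\le Cr\ \text{ for all }I,\qquad|\hat N(I)|+|N(I)|\le Ch^2\log n\ \text{ if }|I|\le6b.\tag{S12}$$

**Lemma 5.** *The following hold w.h.p.*

*(a) $\sup_{\mathcal T}|d|\le Ch(\log n)^{1/2}$, and $\hat\Lambda$ jumps in every subinterval of $\mathcal T$ of length $b/2$.*

*(b) On $\mathcal T$ we have $D([t,t'))=F(t')-F(t)$, where $0\le F\le Cb^2$ and $F$ vanishes at the jumps of $\hat\Lambda$.*

*(c) $\|\hat\beta^o-\beta_0\|_1\le Cr$. For $\beta=\beta_0$, $\|\kappa d\|_\infty\le Cr$.*

*Proof.* If $\hat\Lambda$ jumps at $t$, it can be lowered slightly on $[t,t')$, or raised slightly on $[t',t)$, and remain monotone. Thus, for regular intervals,
$$D([t,t'))\ge0\quad(t'>t),\qquad D([t',t))\le0\quad(t'<t).\tag{S13}$$
The second inequality also holds for $t=\tau$. By (S10) and (S12),
$$D(I)=-\int_Iwd+O(h^2\log n)\quad\text{for regular }I\text{ with }|I|\le b.\tag{S14}$$

Let $b'=C'h(\log n)^{1/2}$. Suppose that $d(t)\ge2b'/c_0$ for some $t\in\mathcal T$, and let $t'$ be the last jump at or before $t$. Then $[t',t'+b')$ is regular, and $d\ge b'/c_0$ on it. For large $C'$, (S14) contradicts (S13). If $d(t)\le-2b'/c_0$, argue in the same way with $[t'-b',t')$, where $t'$ is the first jump after $t$, or $\tau$ if there is none. Since $\lambda_0\ge c_0$ and $b'=o(b)$, part (a) follows.

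By (S13), $D([t,t'))=0$ when $t$ and $t'$ are both jumps in $\mathcal T$. Part (b) now follows from (S13), (S14) and part (a).

By part (b), (S10) and (S12),
$$\Big|\int_I(\mathcal Ad+u^\top\varphi)\Big|\le Cr$$
for all intervals $I\subset\mathcal T$. The two end strips contribute at most $Cb^{1/2}h=Cr$, by the Cauchy–Schwarz inequality. The bound therefore holds for all $I\subset[\zeta,\tau]$. Integrating by parts against $\mathcal A^{-1}f$ and using Lemma 4 gives
$$\Big|\int fd+u^\top\!\int\varphi\,\mathcal A^{-1}f\Big|\le Cr\|f\|_{BV}.$$
For $\beta=\beta_0$, take $f=\kappa(t,\cdot)$. For $\beta=\hat\beta^o$, the score equations, (S5) and (S9) give $\mathcal Ju+\int\varphi d=O(r)$. Taking $f=\varphi_j$ for $j\le s$ yields $\mathcal Iu=O(r)$. ∎

We next compare $\hat\Lambda$ with local isotonic estimators. Let $Y$ be a function on an interval $J$. Call $(f,H)$ an *$\epsilon$-fit* of $Y$ if

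- $f$ is a nondecreasing step function on $J$;
- $H\ge0$, and $H$ vanishes at the jumps of $f$;
- $|Y-\Psi-H|\le\epsilon$ on $J$ for some primitive $\Psi$ of $f$.

**Lemma 6.** *Let $(f_1,H_1)$ and $(f_2,H_2)$ be $\epsilon$-fits of $Y$. Suppose that each $f_i$ has a jump on each side of an interval $I\subset J$, and that $f_2$ has $n_2$ jumps in $I$. Then*
$$\sup_I|H_1-H_2|\le4\epsilon,\qquad\int_I|f_1-f_2|\le8\epsilon(1+n_2).$$

*Proof.* At a jump of $f_1$, $\Psi_2-\Psi_1\le(Y+\epsilon)-(Y-\epsilon)=2\epsilon$. Between consecutive jumps of $f_1$, the function $\Psi_2-\Psi_1$ is convex, so the bound persists. By symmetry, $|\Psi_1-\Psi_2|\le2\epsilon$ on $I$, which gives the first claim. On an interval where $f_2$ is constant, $\Psi_1-\Psi_2$ is convex and bounded by $2\epsilon$ in absolute value. Its variation there is at most $8\epsilon$. ∎

From now on $\beta=\beta_0$. Divide $\mathcal T$ into $2^L+2$ equal blocks of length between $b$ and $2b$. Let $\mathcal T'$ be the union of the $2^L$ inner blocks.

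For an inner block $I$, let $J$ be its union with its two neighbors, and let $t_J$ be the left endpoint of $J$. Put $w_J=w(t_J)$, and let $\Lambda_J$ be the tangent line of $\Lambda_0$ at $t_J$. Define
$$Y(t)=\int_{t_J}^t\Lambda_J+\frac{N([t_J,t))}{w_J},\qquad t\in J.$$
Let $\tilde Y$ be the linear interpolant of $Y$ on $n$ equal cells of $J$. Let $\tilde\Lambda$ be the slope of the greatest convex minorant of $\tilde Y$, and let $\tilde H$ be $\tilde Y$ minus that minorant. On $I$, put $\tilde d=\tilde\Lambda-\Lambda_J$ and $\tilde F=w_J\tilde H$.

**Lemma 7.** *There is a constant $c_*$ such that, with $\mu=c_*(w/\lambda_0)^{1/3}$,*
$$\int_{\mathcal T'}|d-\tilde d|=O_P(b^{1+\gamma}\log n),\qquad\sup_{\mathcal T'}|F-\tilde F|=O_P(b^{2+\gamma}),$$
$$\int_{\mathcal T'}|E\tilde d|\le Cb^{1+\gamma}\log n,\qquad\sup_{\mathcal T'}|E\tilde F-h^2\mu|\le Cb^{2+\gamma}.$$

*Proof.* Put $\epsilon=b^{2+\gamma}$. Since $\gamma\le1/2$, we have $br+b^3+r^2\le C\epsilon$. We construct three $C\epsilon$-fits of $Y$.

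*The NPMLE.* By Lemma 5(a), we may restrict attention to functions $\Lambda$ with $|\Lambda-\Lambda_0|\le b$ on $\mathcal T$. Apply (S11) with $(v,y)=(Cb,b)$ to the subjects who are inspected in $J$ and never outside $\mathcal T$. Apply it with $(v,y)=(Cb^2,1)$ to those who are inspected both in $J$ and outside $\mathcal T$. This gives $|\hat N-N|\le C\epsilon$ on all subintervals of $J$.

In (S10), the integrals over $J$ of $|\kappa d|$, $|R|$, $|(w-w_J)d|$ and $|\Lambda_0-\Lambda_J|$ are all at most $C\epsilon$. Therefore, w.h.p.,
$$F(t)-F(t_J)=w_J\Big\{Y(t)-\int_{t_J}^t\hat\Lambda\Big\}+O(\epsilon),\qquad t\in J.$$
So $(\hat\Lambda,F/w_J)$ is a $C\epsilon$-fit of $Y$. By Lemma 5(a), it has jumps in both outer blocks of $J$.

*A Brownian fit.* Each subject is inspected at most once in $J$. Given all covariates and inspection times, the corresponding scores $\xi_k^0$ are independent, centered and bounded. On an extension of the probability space, embed them in time order into a Brownian motion by Skorokhod's construction.

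The embedding durations are conditionally independent, with means equal to the conditional variances. Each is dominated by the exit time from $[-C,C]$ and so has exponential tails. Let $\Sigma(t)$ be the total duration for the inspections in $[t_J,t)$. Bernstein's inequality on a grid and monotonicity give, w.h.p. and uniformly on $J$,
$$\Sigma(t)=n\int_{t_J}^tw+O\{(nb\log n)^{1/2}\}=nw_J(t-t_J)+O(nb^2).$$
By the Brownian modulus of continuity, $\sup_J|Y-Y^*|\le Cn^{-1}(nb^2\log n)^{1/2}\le C\epsilon$ w.h.p. Here
$$Y^*(t)=\int_{t_J}^t\Lambda_J+(nw_J)^{-1/2}\,\mathbb B(t-t_J),\qquad t\in\mathbb R,$$
and $\mathbb B$ is a standard two-sided Brownian motion.

Let $\Lambda^*$ be the slope of the greatest convex minorant of $Y^*$ on $\mathbb R$, and let $H^*$ be $Y^*$ minus that minorant. We use two published facts, rescaled to the time unit $h$.

- For each $t$, $\Lambda^*(t)-\Lambda_J(t)$ is symmetric about zero, and its absolute value exceeds $xh$ with probability at most $Ce^{-cx^3}$ (Groeneboom, 1989, Corollary 3.4).
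- $\Lambda^*$ is a step function. The expected number of its values in a given interval of length $x$ is at most $Cx/h$ (Groeneboom, 2011, Lemma 2.3).

Apply the first fact at the four block endpoints. W.h.p., $\Lambda^*$ jumps in both outer blocks, and its values on $J$ lie in a fixed interval of length $Cb$. Its number of jumps in $I$ is then at most a random variable $n_J$ with $En_J\le C\log n$.

By stationarity of Brownian increments and scaling, $H^*(t)$ is distributed as $(nw_J)^{-2/3}\lambda_0(t_J)^{-1/3}$ times a universal variable. That variable lies between $0$ and $-\min_x\{\mathbb B(x)+x^2/2\}$, so it has all moments. With $c_*$ its mean, $w_JEH^*(t)=h^2\mu(t_J)$.

*The local fit.* The interpolation error of $Y^*$ on the $n$ cells is at most $C/n$ w.h.p. Hence $|\tilde Y-Y|\le C\epsilon$, and $(\tilde\Lambda,\tilde H)$ is a $C\epsilon$-fit of $Y$. By (S12), $\tilde Y$ is within $o(b^2)$ of the parabola $\int\Lambda_J$, and so is its convex minorant. The minorant thus cannot be linear on a whole block, and $\tilde\Lambda$ jumps in both outer blocks.

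Lemma 6, with $f_2=\Lambda^*$, now gives w.h.p.
$$\int_I\big(|\hat\Lambda-\Lambda^*|+|\tilde\Lambda-\Lambda^*|\big)\le C\epsilon(1+n_J),\qquad\sup_I\big(|F/w_J-H^*|+|\tilde H-H^*|\big)\le C\epsilon .$$
There are $O(1/b)$ blocks, so the first two claims follow by summation and Markov's inequality.

For the last two claims, take expectations. The quantities $\int_J|\tilde\Lambda|$ and $\sup_J\tilde H$ are bounded deterministically, and $\Lambda^*(t)$ and $H^*(t)$ have bounded second moments on $J$. The exceptional events therefore contribute $O(n^{-2})$. Finally, $E\Lambda^*=\Lambda_J$ and $h^2|\mu(t)-\mu(t_J)|\le C\epsilon$ on $J$. ∎

*Completion of the proof.* By (S5) and (S9), it suffices to bound $\max_j|\int\varphi_jd|$. The integral outside $\mathcal T'$ is at most $Cb^{1/2}h=Cr$.

Fix $j$ and put $f=\varphi_j/w$, which is bounded and $\nu$-Hölder. Let $f_i$ be the linear interpolant of $f$ on $2^i$ equal cells of $\mathcal T'$. Then
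$$|f_L|\le C,\qquad|f-f_L|\le Cb^\nu,\qquad|f_L'|\le Cb^{\nu-1}.$$

Integrate (S10) against $f_L$ over $\mathcal T'$. The empirical term is $O_P(r_p)$ uniformly in $j$, by the argument for (S5). The terms with $\kappa d$ and $R$ are $O_P(r)$. Integration by parts and Lemma 5(b) give
$$\int_{\mathcal T'}f_Lwd=-\int_{\mathcal T'}f_L\,\mathrm dD+O_P(r_p)=\int_{\mathcal T'}f_L'F+O_P(r_p).$$
By Lemma 7, uniformly in $j$,
$$\int\varphi_jd=\Xi_j+O_P(r_p+b^{1+\gamma+\nu}\log n),\qquad\Xi_j=\int_{\mathcal T'}\{(f-f_L)w\tilde d+f_L'\tilde F\}.$$

Replacing one subject changes $\tilde Y$ in a bounded number of windows, each time by a function of $BV$ norm at most $C/n$. The convex minorant is a contraction in the supremum norm. The isotonic map from $\tilde Y'$ to $\tilde\Lambda$ preserves order and integrals, so it is a contraction in $L_1$. Thus $\Xi_j$ changes by at most $C/n$. McDiarmid's inequality and a union bound give $\max_j|\Xi_j-E\Xi_j|=O_P(r_p)$.

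By Lemma 7 again,
$$E\Xi_j=h^2\int_{\mathcal T'}f_L'\mu+O(b^{1+\gamma+\nu}\log n).$$
The function $f_i'-f_{i-1}'$ is bounded by $C2^{i(1-\nu)}$ and has integral zero on each cell of level $i-1$. On such a cell, $\mu$ oscillates by at most $C2^{-i\gamma}$. Therefore
$$h^2\Big|\int_{\mathcal T'}f_L'\mu\Big|\le Ch^2\sum_{i=0}^L2^{i(1-\gamma-\nu)}\le Cb^{1+\gamma+\nu}.$$
Since $b^{1+\gamma+\nu}\log n\le n^{-(1+\gamma+\nu)/3}(\log n)^{5/2}$, the bound at $\beta_0$ follows. The statements about $\hat\beta^o$ follow from Lemma 5(c) and (S2). ∎

### S4. Proof of Theorem 3

Put $\Gamma_n=\|\dot l_{pn2}(\beta_0)\|_\infty$. If the penalty is Lipschitz with constant $C\theta_n$, any local maximizer satisfies $\|\dot l_{pn}(\hat\beta)\|_\infty\le C\theta_n$. By (S2),
$$\Gamma_n\le C\theta_n+2\|\hat\beta-\beta_0\|_1.\tag{S15}$$
Together with Theorem 1(a), this proves part (a).

For part (b), first let $x<x^*$. By Theorem 2, with probability tending to one, $\|\dot l_{pn2}(\hat\beta^o)\|_\infty\le\theta_n/2$ and the penalty is constant near each $|\hat\beta^o_j|$ with $j\le s$. Concavity gives
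$$l_{pn}(\beta)\le l_{pn}(\hat\beta^o)+\frac{\theta_n}2\sum_{j>s}|\beta_j|.$$
Since $p'_{\theta_n}(0+)=\theta_n$, the oracle estimator is a local maximizer.

Now let $x>x^*$. By Theorem 1(b), $\Gamma_n\ge cn^{-x^*}(\log n)^{-2}$ with probability tending to one. This dominates $\theta_n+r$, because $x^*<1/2$. Hence (S15) fails for $\hat\beta^o$.

For part (c), a lasso solution whose first coordinate is zero has error bounded away from zero. For any other solution, (S2) gives
$$\theta=|\dot l_{pn,1}(\hat\beta)|=|\dot l_{pn,1}(\hat\beta)-\dot l_{pn,1}(\hat\beta^o)|\le2\|\hat\beta-\hat\beta^o\|_1 .$$
Then (S15) and Lemma 5(c) give $c\sigma_n\le\Gamma_n\le4\|\hat\beta-\beta_0\|_1+Cr$, and $r=o(\sigma_n)$. ∎

### S5. Proof of Theorem 4

(a) Let $\mathcal M$ consist of $\mathcal M_*$ and the positions $j_m\le p$, so that $|\mathcal M|\le C\log n$. Let $\hat\beta$ maximize $\mathcal C$ over the vectors supported on $\mathcal M$ with $\|\beta\|_1\le B$.

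By (S8), (S2) and Lemma 5(c), $\dot l_{pn,j_{m(n)}}(\hat\beta^o)\ge c\sigma_n$ with probability tending to one. By (S1), moving that coordinate by $c\sigma_n/2$ raises $l_{pn}$ by at least $c^2\sigma_n^2/4$. The resulting vector has total penalty $O(\theta_n^2)=o(\sigma_n^2)$. Hence
$$l_{pn}(\hat\beta)\ge\mathcal C(\hat\beta)\ge l_{pn}(\hat\beta^o)+c\sigma_n^2.\tag{S16}$$

Lemma 3(a) therefore applies to $\hat\beta$. Given $(X,K,V)$, the $W_m$ are independent with variances at least $3/4$. So (S4) bounds the $\ell_2$ norm of their fitted coefficients by $Ch$, and their $\ell_1$ norm by $Ch(\log n)^{1/2}$. Condition 3 and (S4) then give $\|\hat\beta-\beta_0\|_1\le Ch(\log n)^{1/2}$. Thus the $\ell_1$ constraint is inactive and the support of $\hat\beta$ contains $\mathcal M_*$. The containment is strict by (S16).

For $j\notin\mathcal M$, the covariate $Z_j$ is an independent symmetric sign. The population term in (S5) vanishes, so $|\dot l_{pn,j}(\hat\beta)|\le Cr_p\le\theta_n/4$. Let $\beta$ be close to $\hat\beta$, and let $\beta_{\mathcal M}$ be $\beta$ with the coordinates outside $\mathcal M$ set to zero. Concavity, (S2) and $p'_{\theta_n}(0+)=\theta_n$ give
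$$\mathcal C(\beta)\le\mathcal C(\beta_{\mathcal M})\le\mathcal C(\hat\beta).$$
Hence $\hat\beta$ is a local maximizer in $\mathbb R^p$.

For every $\beta$ with support $\mathcal M_*$, (S16) yields
$$\mathrm{GIC}(\hat\beta)-\mathrm{GIC}(\beta)\le-cn^{(1-2\gamma-2\nu)/3}(\log n)^{-4}+Cn^\delta\log n\,\log(\log n),$$
which is negative for large $n$.

(b) Enlarge $B$ if necessary. Apply Lemma 2 with $\mathcal M=\{1,\dots,p\}$ for every $k>s$. The exceptional probabilities sum to $o(1)$. Since $n^{1/3}\le C\log p$, every $\beta$ with $\|\beta\|_0=k$ and $\|\beta\|_1\le B$ satisfies
$$2n\{l_{pn}(\beta)-l_{pn}(\hat\beta^o)\}\le C(n^{1/3}+k\log p)\le C'(k-s)\log p .$$
This is smaller than $(k-s)\log(\log n)\log p$ for large $n$. ∎
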